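# How Small a Minority Can a Privacy Test Release? A Square-Root Law for Synthesizing Crowdsourced Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy test protects synthetic crowdsourced data by discarding the candidate claims that too few users could have produced. Its known guarantee concerns one candidate for one object, yet a user who reports on many objects needs protection on all of them at once. We ask how often a minority opinion can then be released. For fixed reliability weights and any kernel, we give a test whose entire output satisfies user-level approximate concentrated differential privacy. For compactly supported kernels and isolated opinions, we prove a converse in the worst case over the rest of the data. It covers every mechanism that never over-represents a value, including every test. The two bounds meet in an explicit formula, leading constant included, when the opinion is published with small probability, no supporter dominates it, and the privacy slack is small. With equal weights, the resulting test replaces the Laplace threshold by a uniform one.

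## 1 Introduction

Crowdsourced data are valuable partly because users disagree. A side effect reported by a few patients may matter more than the majority's experience. Huai et al. [2019] therefore represent each object by a reliability-weighted kernel density, and their method, PrisCrowd, releases samples from it. Each sample must pass a privacy test, adapted from Bindschaedler et al. [2017], which compares the number of plausible seeds with a Laplace-perturbed threshold.

The analysis of this test treats one candidate for one object, and it degrades with the ratio of the largest weight to the smallest. However, a user typically reports on many objects, and some synthetic claims are released for each. This raises a natural question. *If a user's whole record must be protected, how small a minority can the release still represent, and how much do its members' weights help?*

To answer it, consider an opinion held by a set $H$ of users. Suppose user $s$ seeds $a_s$ candidates for it on average and reports on $N_s$ objects in total. For a concentrated privacy budget $\rho$, define

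$$\Psi=\min_{T\subseteq H}\Bigg(\sqrt{\sum_{s\in H\setminus T}a_s}\;+\;\sum_{s\in T}\sqrt{\frac{\rho}{2N_s}}\Bigg)^{2}.\tag{1}$$

We show that $\Psi$ governs the best probability of publishing the opinion. The weights are assumed fixed throughout.

- **A new test.** It protects the entire release, for any kernel and with no dependence on the ratio of weights. It attains $\Psi$, up to a tunable factor, for isolated opinions without a dominant supporter.
- **A matching converse.** For compactly supported kernels and small slack $\delta$, no mechanism that avoids over-representing values can guarantee more than $(1+o(1))\Psi$ on all datasets. This allows joint decisions on all candidates, and mechanisms that use no candidates at all.
- **A sharp minority size.** Let $M$ equally weighted users report on $N$ objects, with $m$ candidates per object. In the sparse regime of Assumption 2, the smallest minority that can be published at its full rate has $(2+o(1))Nm/(M\rho)$ members. The Laplace test needs a threshold larger by a squared logarithm.

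## 2 Problem Setting

A trusted collector holds claims about objects $o_1,\dots,o_N$. The record of user $s$ consists of a set $\mathcal E_s$ of $N_s$ objects and a claim $x_{i,s}$ for each $i\in\mathcal E_s$. A kernel $\mathcal K(\cdot,x)$ is a probability density for each $x$. Two datasets are *neighbors* if one is obtained by deleting a user's whole record from the other.

**Candidates.** Each claim has a rate $a_{i,s}>0$ and seeds a Poisson$(a_{i,s})$ number of independent draws from $\mathcal K(\cdot,x_{i,s})$. For PrisCrowd's weights $c_{i,s}$ and $m$ candidates per object, $a_{i,s}=mc_{i,s}$. Rates are *fixed*: they are public or depend only on the user's own record, so deleting a user leaves the other rates unchanged. At a point $y=(i,z)$, write

$$a_s(y)=a_{i,s}\,\mathcal K(z,x_{i,s}),$$

with $a_s(y)=0$ if $i\notin\mathcal E_s$. The candidates form a Poisson process with intensity $\sum_sa_s(y)$.

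A mechanism outputs a finite collection of points. We call it *conservative* if, for every dataset and measurable set $E$,

$$\Pr(\text{the output meets }E)\le\int_E\sum_sa_s(y)\,dy .$$

Any procedure that only discards candidates is conservative.

The following assumption is used only in statements about opinions.

**Assumption 1.** Claims are real numbers, and $\mathcal K(z,x)=\mathcal K(z-x)$ vanishes for $|z-x|>1$.

**Problem formulation.** An *isolated opinion* is a value $x$ claimed for $o_i$ by a nonempty set $H$ of users, with all other claims for $o_i$ at distance more than 2 from $x$. It is *published* if the output contains a claim for $o_i$ in $[x-1,x+1]$. Its *profile* is $\tau=(a_s,N_s)_{s\in H}$, where $a_s=a_{i,s}$. Let $N_{\min}$ and $N_{\max}$ be the extreme values of $N_s$ over $H$.

For a mechanism $\mathcal A$, let $\pi_{\mathcal A}(\tau)$ be the infimum of the publication probability over all datasets and all isolated opinions with profile $\tau$. Our goal is to maximize $\pi_{\mathcal A}(\tau)$ over conservative private mechanisms.

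## 3 Preliminary

Let $D_\alpha$ denote Rényi divergence, with $D_1$ the Kullback–Leibler divergence. We use approximate, truncated concentrated differential privacy [Bun and Steinke, 2016; Bun et al., 2018].

**Definition 1.** A mechanism $\mathcal A$ is *$(\rho,\omega,\delta)$-private* if, for all neighbors $D,D'$, there are distributions with

$$\mathcal A(D)=(1-\delta)P+\delta P',\qquad \mathcal A(D')=(1-\delta)Q+\delta Q',$$

such that $D_\alpha(P\|Q)\le\rho\alpha$ and $D_\alpha(Q\|P)\le\rho\alpha$ for all $1\le\alpha\le\omega$.

We rely on three standard facts.

- **Conversions** [Bun and Steinke, 2016]. For $\omega>1$, Definition 1 implies $\big(\rho\omega+\frac{\ln(1/\delta')}{\omega-1},\,\delta+\delta'\big)$-differential privacy (DP) for every $\delta'\in(0,1)$. Conversely, an $(\epsilon,\delta)$-DP mechanism is $(\epsilon,1,\delta)$-private.
- **Variational inequality.** For $F$ bounded below, $\mathbb E_PF\le D_1(P\|Q)+\ln\mathbb E_Qe^F$.
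- **Poisson processes.** Write $\Pi(f)$ for the Poisson process with integrable intensity $f$. If $f$ and $g$ have the same support and $\alpha>1$, then

$$D_\alpha(\Pi(f)\|\Pi(g))=\frac1{\alpha-1}\int\big(f^\alpha g^{1-\alpha}-\alpha f+(\alpha-1)g\big).\tag{2}$$

## 4 Methodology

### 4.1 Overview

For nearby intensities, (2) is approximately $2\alpha\int(\sqrt f-\sqrt g)^2$. The quantity to control is therefore the *square root* of the release intensity. We give each user an allowance for changing this square root, and take the largest intensity that respects all allowances. We then lower it where a few users dominate, since the approximation fails there.

Fix $\rho>0$, $\omega\ge1$, $0<\delta\le\min(\rho,1/2)$ and an accuracy parameter $\xi\in(0,1]$. Set

$$\gamma=e^{\xi/(4\omega)},\qquad k_0=\Big\lceil\frac{2\omega}{\xi}\ln\frac{8\rho\omega^2}{\xi^2\delta}\Big\rceil,\qquad k_1=\Big(1+\frac{4\omega}{\xi}\Big)k_0 .$$

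These constants do not depend on the weights or the size of the data.

### 4.2 Square-Root Representation

• **Allowances.** At $y=(i,z)$, the allowance of user $s$ is

$$b_s(y)=\sqrt{\frac{e^{-\xi}\rho}{2N_s}\,\mathcal K(z,x_{i,s})},$$

or 0 if $i\notin\mathcal E_s$. Thus $\int b_s^2=e^{-\xi}\rho/2$.

• **Envelope.** Suppressing $y$, define for a set $D$ of users

$$R(D)=\min_{T\subseteq D}\Big\{\sqrt{\textstyle\sum_{s\in D\setminus T}a_s}+\sum_{s\in T}b_s\Big\}.\tag{3}$$

• **Protection of dominant users.** Let $R_k(D)=\min_{|S|\le k}R(D\setminus S)$, and put

$$V(D)=\max_{0\le k\le k_0}\gamma^{k+1-k_0}R_k(D),\qquad \tilde R(D)=\min\{R(D),V(D)\}.\tag{4}$$

### 4.3 Releasing Synthetic Claims

**Algorithm 1** (Square-root privacy test)

1. Generate the candidates as in Section 2.
2. Keep each candidate $y$ independently with probability $\tilde R(y)^2/\sum_sa_s(y)$.
3. Output the kept points in random order, without their seeds.

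Taking $T=\emptyset$ in (3) shows that the probability in Step 2 is at most one. The output is $\Pi(\tilde R^2)$.

**Remark 1.** Unlike PrisCrowd, we do not repeat until $m$ candidates have passed. If $M$ equally weighted claims are pairwise far apart, that loop publishes a given user's opinion with probability at least $1/M$. This rules out $\delta<1/M$.

### 4.4 Theoretical Analysis

**Privacy Analysis.** The first guarantee covers all candidates and all objects together.

**Theorem 1.** For every kernel and all fixed rates, Algorithm 1 is $(\rho,\omega,\delta)$-private. If neighbors differ by replacing a record, it is $(2\rho,\omega,\delta)$-private. Given the kernel values, each test takes time polynomial in the number of users.

**Utility Analysis.** The correction (4) costs at most $k_0$ allowances, and nothing when no user dominates.

**Theorem 2.** At every point, $R-k_0\max_sb_s\le\tilde R\le R$. Moreover, $\tilde R=R$ wherever $R\ge k_1\max_sb_s$. Under Assumption 1, if $\Psi(\tau)\ge k_1^2\rho/(2N_{\min})$, then Algorithm 1 satisfies

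$$\pi_{\mathcal A}(\tau)\ge1-\exp\big(-e^{-\xi}\Psi(\tau)\big).$$

**Optimality Analysis.** A general mechanism may inspect the entire dataset and correlate all its decisions. In the worst case, this does not let it exceed (1).

**Theorem 3.** Under Assumption 1, let $\mathcal A$ be conservative and $(\rho,1,\delta)$-private.

(a) For every profile $\tau$ with $\delta N_{\max}\le\rho$,

$$\pi_{\mathcal A}(\tau)\le\Big(1+2\sqrt{\delta N_{\max}/\rho}\Big)^2\,\Psi(\tau).$$

(b) Let $M\ge3t^2$ users with equal rates each report on all $N$ objects, and put $q=\lfloor M/t^2\rfloor-1$. On some such dataset, an isolated opinion with $t$ holders is published with probability at most

$$\Bigg[\frac{1+1/q}{1-q^{-1/2}}\;t\,\Big(\sqrt{\tfrac{\rho+\delta}{2N}}+\sqrt\delta\Big)\Bigg]^2 .$$

Both parts hold even if the rates and the sets $\mathcal E_s$ are public. Part (b) needs only that $\mathcal A$ never outputs a point outside the users' kernel supports.

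Part (a) is an infimum over crowds of unbounded size, whereas (b) needs only quadratically many users. Letting $\xi\to0$ slowly in Theorem 2 gives the following law.

**Corollary 1.** Fix $\rho$ and $\omega$, and adopt Assumption 1. Suppose $\delta N_{\max}\to0$, $\Psi\to0$ and $\Psi N_{\min}/\ln^2(1/\delta)\to\infty$. Then the supremum of $\pi_{\mathcal A}(\tau)$ over conservative $(\rho,\omega,\delta)$-private mechanisms is $(1+o(1))\Psi(\tau)$, and Algorithm 1 attains it asymptotically.

Without the condition $\Psi\to0$, Algorithm 1 remains optimal within a factor $e/(e-1)+o(1)$, because $1-e^{-x}\ge(1-1/e)\min(1,x)$.

**Remark 2.** Reliability helps a minority only up to a point. Write $\beta_s=\sqrt{\rho/(2N_s)}$, and suppose $a_s\ge\beta_s\sum_{r\in H}\beta_r$ for all $s\in H$. Then $\sum_{s\notin T}a_s\ge(\sum_{s\notin T}\beta_s)^2$ for every $T$, so

$$\Psi=\frac\rho2\Big(\sum_{s\in H}N_s^{-1/2}\Big)^2 .$$

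The weights have disappeared. Only the number of supporters, and how much else they reported, still matter.

## 5 Comparison with Baselines

We compare the methods analytically, under Assumption 1, when $M$ users report on all $N$ objects with rate $m/M$. Let $\Lambda=Nm/M$ be the expected number of candidates seeded by one user, and let $\ell=\ln(1/\delta)$.

**Assumption 2.** As $M,N\to\infty$, we have $\delta N^2\to0$, $\Lambda/\ell^2\to\infty$ and $\Lambda^2\ell=o(\min(M,N))$.

For example, this holds when $N=M$, $m=M^{1/3}$ and $\delta=M^{-3}$.

**The smallest faithful minority.** Without a test, an opinion with $t$ holders is published with probability $1-e^{-tm/M}$. Let $k^*$ be the least integer for which some conservative private mechanism matches this probability for every isolated opinion with $t\ge k^*$ holders.

**Corollary 2.** Under Assumptions 1 and 2:

(a) For $(\rho,\omega,\delta)$-privacy with fixed $\rho$ and $\omega$, we have $k^*=(2+o(1))\Lambda/\rho$.

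(b) For $(\epsilon,\delta)$-DP with fixed $\epsilon\in(0,1]$, we have $k^*=\Theta(\Lambda\ell/\epsilon^2)$, with absolute constants.

In this setting, Algorithm 1 keeps a candidate from an isolated opinion with $t\ge k_1$ holders with probability $\min(1,t/K)$, where $K=2e^\xi\Lambda/\rho$. In other words, it compares the number of seeds with a threshold *uniform* on $[0,K]$.

**Composition.** The per-candidate privacy parameter of Huai et al. [2019, Theorem 2] is at least $\ln(1+1/k)$ for threshold $k$. Advanced composition over $Nm$ candidates therefore needs $k=\Omega(\sqrt{Nm})$ to certify a constant budget. In the example above this is $M^{2/3}$, against $k^*=\Theta(M^{1/3})$ in part (a).

**Noise addition.** Gaussian noise on the counts of all $N$ objects has standard deviation $\sqrt{N/(2\rho)}$. Under Assumption 2, this is much larger than $k^*$.

**The Laplace test.** A better analysis cannot make the original test optimal.

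**Proposition 1.** Under Assumptions 1 and 2, fix $\rho$. Apply to the Poisson candidates the test that passes when the number of plausible seeds is at least $k+\mathrm{Lap}(1/\epsilon_0)$, for an integer $1\le k\le M$. If the result is $(\rho,1,\delta)$-private, then

$$k\ge(1-o(1))\,\frac{\Lambda}{4\rho}\ln^2\frac{\Lambda}{4\delta}.$$

## 6 Related Work

**Private sampling.** Raskhodnikova et al. [2021] and Cheu and Nayak [2024] study one or many private samples from a population. Closer to our setting is Hot PATE [Cohen et al., 2023], which samples from a mixture of teachers' distributions. For one sample, it retains a constant fraction of the non-private rate once $O(\epsilon^{-1}\log(1/\delta))$ teachers agree, and it proposes charging teachers individually over many samples. Its relevance condition is the model for our conservative mechanisms. These works do not determine the optimal release rate for a given set of weighted supporters.

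**Partition selection.** When each user holds one item, optimal publication probabilities are known under $(\epsilon,\delta)$-DP [Desfontaines et al., 2022], subject to a sampling rate [Cohen et al., 2021], and under approximate Rényi DP [Harrison and Manurangsi, 2026]. For many items per user, the weights $N_s^{-1/2}$ appear in Gopi et al. [2020]. Harrison and Manurangsi give an improved selection rule for such $L^2$-bounded weights. The term $T=H$ of (1) is a rule of this kind, and we do not claim that weighting as new. Our additions are the full formula, its realization as a test for arbitrary kernels, and a converse with the exact constant when users hold many items.

**Techniques.** Equation (3) is a Lipschitz extension in the style of McShane [1934] and Cummings and Durfee [2020]. Equation (4) borrows from smooth sensitivity [Nissim et al., 2007] and from deleting the most influential users [Fang et al., 2022]. The converse is a fingerprinting argument [Bun et al., 2014; Steinke and Ullman, 2017]. We avoid its usual constant-factor loss by choosing the frequencies of opinions according to the weights of Shapley [1953]. Corollary 2(b) uses the user-replication argument of Steinke and Ullman [2016].

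## 7 Conclusions

For fixed weights, and under the conditions of Corollary 1, formula (1) is the best rate at which a conservative mechanism can guarantee to publish an isolated opinion. A simple test attains it. The converse is a worst-case statement, so adaptive mechanisms may do better on particular datasets. We have not determined the exact constant for a single pair $(\epsilon,\delta)$. Weights learned from other users' claims, as in PrisCrowd's first phase, need a separate privacy analysis.

## A Proof of Theorem 1

Let $D=D'\cup\{s\}$. At a fixed point $y$, write $u=\tilde R(D')$, $v=\tilde R(D)$ and $b=b_s$. Lemma 1 compares $u$ and $v$, and Lemma 2 turns the comparison into a divergence bound.

**Lemma 1.** We have $u\le v\le u+\gamma b$. If $v>\gamma^2u$, then $v\le\gamma^{2-k_0}b/(\gamma-1)$.

*Proof.* Dropping the term of $s$ from (3) cannot increase it, and adding $s$ to $T$ costs $b$. Hence

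$$R(D')\le R(D)\le R(D')+b.\tag{5}$$

Applying (5) after each deletion gives $R_k(D')\le R_k(D)\le R_k(D')+b$. The coefficients in (4) are at most $\gamma$, so $V(D')\le V(D)\le V(D')+\gamma b$. Together with (5), this proves the first claim.

For $k\ge1$, deleting $s$ shows that $R_k(D)\le R_{k-1}(D')$. Treating $k=0$ by (5), we get

$$V(D)\le\max\{\gamma V(D'),\;V(D')+\gamma^{1-k_0}b\}.$$

Since $V\le\gamma R$, we have $V(D')\le\gamma u$. Therefore $v\le\max\{\gamma^2u,\;\gamma u+\gamma^{1-k_0}b\}$. If $v>\gamma^2u$, it follows that $v\le v/\gamma+\gamma^{1-k_0}b$, which is the second claim. ∎

**Lemma 2.** If $\gamma^{-2}\sqrt g\le\sqrt f\le\gamma^2\sqrt g$, then for $\alpha\ge1$,

$$D_\alpha(\Pi(f)\|\Pi(g))\le2\alpha\gamma^{4\alpha-2}\int(\sqrt f-\sqrt g)^2 .$$

*Proof.* Let $\alpha>1$ and $x=\sqrt{f/g}$. By (2), the divergence is $\int g\,\chi(x)$, where $\chi(1)=0$ and

$$\chi'(x)=2\alpha x\,\frac{x^{2\alpha-2}-1}{\alpha-1}.$$

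For $1\le x\le\gamma^2$, we have $\chi'(x)\le4\alpha x^{2\alpha-1}\ln x\le4\alpha\gamma^{4\alpha-2}(x-1)$. For $x\le1$, we have $|\chi'(x)|\le4\alpha x\ln(1/x)\le4\alpha(1-x)$. Integrating gives $\chi(x)\le2\alpha\gamma^{4\alpha-2}(x-1)^2$. The case $\alpha=1$ follows by taking a limit. ∎

We now prove the theorem. Put $\bar v=\min(v,\gamma^2u)$. By Lemma 1, and since $\gamma^4\le e^\xi$ and $\gamma-1\ge\xi/(4\omega)$,

$$\int(v^2-\bar v^2)\le\frac{\gamma^{4-2k_0}}{(\gamma-1)^2}\cdot\frac{e^{-\xi}\rho}{2}\le\frac{8\rho\omega^2}{\xi^2}\,e^{-k_0\xi/(2\omega)}\le\delta .$$

The process $\Pi(v^2)$ is the superposition of $\Pi(\bar v^2)$ and an independent process that is empty with probability at least $1-\delta$. So Definition 1 can be checked with $P=\Pi(\bar v^2)$ and $Q=\Pi(u^2)$. For $\alpha\le\omega$, Lemma 2 bounds both divergences by

$$2\alpha\gamma^{4\alpha-2}\cdot\gamma^2\int b^2=\alpha\gamma^{4\alpha}e^{-\xi}\rho\le\alpha\rho .$$

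For replacement, compare both datasets with their common part $D'$. The clipped values $\bar v,\bar v'$ both lie in $[u,\gamma^2u]$, and $(\bar v-\bar v')^2\le\gamma^2(b^2+b'^2)$. This gives $2\alpha\rho$.

For the running time, the identity $\sqrt x=\inf_{\lambda>0}(\lambda x+\frac1{4\lambda})$ gives

$$R_k=\inf_{\lambda>0}\Big\{\frac1{4\lambda}+\text{the sum of all but the $k$ largest of }\min(\lambda a_s,b_s)\Big\}.$$

The best pair $(S,T)$ for a given $\lambda$ can be kept constant between consecutive ratios $b_s/a_r$. It therefore suffices to evaluate quadratically many pairs. ∎

## B Proof of Theorem 2

By (5), $R_{k_0}\ge R-k_0\max_sb_s$. Also $V\ge\gamma R_{k_0}$ and $R\ge R_{k_0}$, which gives the first claim.

We have $k_1\ge k_0\gamma/(\gamma-1)$. Thus $R\ge k_1\max_sb_s$ implies $R_{k_0}\ge R/\gamma$, and hence $V\ge R$.

On the interval of an isolated opinion, only its holders contribute. By homogeneity, $R(y)^2=\mathcal K(z-x)\Psi'$, where $\Psi'$ is (1) with $e^{-\xi}\rho$ in place of $\rho$. Since $\Psi'\ge e^{-\xi}\Psi$, the hypothesis gives $R\ge k_1\max_sb_s$ throughout the interval. The number of claims released there is therefore Poisson with mean $\Psi'$. ∎

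## C Proof of Theorem 3

We construct a random dataset in which deleting a user makes that user's opinion indistinguishable from many slightly smaller ones.

**Designs.** Users belong to classes. A user of class $j$ reports on $N_j$ objects, at rate $a_j$ on each. A *pattern* $\sigma$ is a vector of nonnegative integers indexed by the classes, and $e_j$ denotes the $j$-th unit vector. A *design* assigns a multiplicity $n_\sigma$ to each of finitely many patterns. Put $L_j=\sum_\sigma\sigma_jn_\sigma$.

Take $B$ objects, where $B$ is a common multiple of the $N_j$. Class $j$ consists of $B/N_j$ teams of $L_j$ users, and each team reports on its own block of $N_j$ objects. Thus every object has $L_j$ users of class $j$. All of this is public.

Each object has $\sum_\sigma n_\sigma$ *cells*, which are the intervals of radius 1 around $3,6,9,\dots$. Each user claims the center of one cell. A cell has pattern $\sigma$ if it contains $\sigma_j$ users of class $j$ for every $j$. Independently for each object, choose the claims uniformly among all assignments with exactly $n_\sigma$ cells of each pattern $\sigma$.

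Let $\pi_\sigma$ be the expected fraction of the cells of pattern $\sigma$, over all objects, that meet the output of $\mathcal A$.

**Lemma 3.** For $x,y\ge0$,

$$\sup_{u\ge0}\{ux-(e^u-1)y\}\ge2(\sqrt x-\sqrt y)_+^2 .$$

*Proof.* If $x\le y$, take $u=0$. If $x>y=0$, the supremum is infinite. Otherwise write $x=r^2y$ with $r>1$, and take $u=2\ln r$. It remains to show $2r^2\ln r-r^2+1-2(r-1)^2\ge0$. This expression vanishes at $r=1$ and has derivative $4(r\ln r-r+1)\ge0$. ∎

**Lemma 4.** Fix a class $j$, and suppose $n_{\sigma-e_j}\ge q\ge2$ whenever $\sigma_jn_\sigma>0$. Then

$$\sum_\sigma\frac{\sigma_jn_\sigma}{L_j}\big(\sqrt{\pi_\sigma}-\sqrt{\pi_{\sigma-e_j}}\big)_+\le\frac{\sqrt{(\rho+\delta)/(2N_j)}+\sqrt\delta}{1-q^{-1/2}} .$$

*Proof.* Fix a user $s$ of class $j$, and let $D'$ be the dataset $D$ without $s$. For $i\in\mathcal E_s$, let $\sigma(i)$ be the pattern of the cell of $s$. Define the *pool* to be that cell together with the cells of pattern $\sigma(i)-e_j$.

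In $D'$, pattern $\sigma(i)$ occurs once too few times and pattern $\sigma(i)-e_j$ once too many. So $D'$ determines $\sigma(i)$ and the pool. The valid completions of $D'$ are exactly those that place $s$ in the pool. Given $D'$, the cells of $s$ are therefore independent and uniform on their pools.

Given an output, let $Y_i$ indicate that it meets the cell of $s$, and let $\bar Y_i$ be the fraction of the pool that it meets. For arbitrary numbers $u_\sigma\ge0$, define

$$F=\sum_{i\in\mathcal E_s}\Big[u_{\sigma(i)}Y_i-\big(e^{u_{\sigma(i)}}-1\big)\bar Y_i\Big].$$

Suppose first that the output is drawn from $\mathcal A(D')$. Given $D'$ and the output, the $Y_i$ are independent Bernoulli variables with means $\bar Y_i$. Since $1+(e^u-1)\bar Y\le\exp((e^u-1)\bar Y)$, we obtain

$$\mathbb E_D\,\mathbb E_{\mathcal A(D')}e^F\le1.\tag{6}$$

For each fixed $D$, take the decomposition of Definition 1. We have $Q\le\mathcal A(D')/(1-\delta)$ and $F\le\sum_iu_{\sigma(i)}$. The variational inequality then gives

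$$\mathbb E_{\mathcal A(D)}F\le(1-\delta)\Big(\rho+\ln\frac1{1-\delta}+\ln\mathbb E_{\mathcal A(D')}e^F\Big)+\delta\sum_iu_{\sigma(i)} .$$

Average over $D$, using Jensen's inequality, (6), and $(1-\delta)\ln\frac1{1-\delta}\le\delta$. This yields

$$\mathbb E\Big[F-\delta\sum_iu_{\sigma(i)}\Big]\le\rho+\delta,$$

where the output is now drawn from $\mathcal A(D)$.

Sum this bound over the $L_jB/N_j$ users of class $j$. Each cell of pattern $\sigma$ is the own cell of $\sigma_j$ of them. With $w_\sigma=\sigma_jn_\sigma/L_j$, we get

$$\sum_\sigma w_\sigma\Big[u_\sigma(\pi_\sigma-\delta)-(e^{u_\sigma}-1)\bar\pi_\sigma\Big]\le\frac{\rho+\delta}{N_j},\qquad \bar\pi_\sigma=\frac{\pi_\sigma+n_{\sigma-e_j}\pi_{\sigma-e_j}}{1+n_{\sigma-e_j}} .$$

Optimize each $u_\sigma$ by Lemma 3, taking $u_\sigma=0$ if $\pi_\sigma\le\delta$. Then

$$\sum_\sigma w_\sigma\Big(\sqrt{(\pi_\sigma-\delta)_+}-\sqrt{\bar\pi_\sigma}\Big)_+^2\le\frac{\rho+\delta}{2N_j}.$$

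The $w_\sigma$ sum to one, and $\sqrt{\pi_\sigma}\le\sqrt{(\pi_\sigma-\delta)_+}+\sqrt\delta$. By Cauchy–Schwarz,

$$\sum_\sigma w_\sigma\big(\sqrt{\pi_\sigma}-\sqrt{\bar\pi_\sigma}\big)_+\le\sqrt{\frac{\rho+\delta}{2N_j}}+\sqrt\delta .$$

Finally, suppose $\Delta=\sqrt{\pi_\sigma}-\sqrt{\pi_{\sigma-e_j}}$ is positive. The weight of $\pi_\sigma$ in $\bar\pi_\sigma$ is at most $1/q$, so Minkowski's inequality gives $\sqrt{\bar\pi_\sigma}\le\sqrt{\pi_{\sigma-e_j}}+\Delta/\sqrt q$. Hence $\sqrt{\pi_\sigma}-\sqrt{\bar\pi_\sigma}\ge(1-q^{-1/2})\Delta$, which completes the proof. ∎

**Proof of part (a).** Fix $T\subseteq H$ and an integer $q\ge2$. Create one class for each $j\in H$, with parameters $(a_j,N_j)$. For each $S\subseteq T$, use the pattern with one user from each class in $S\cup(H\setminus T)$. Give these patterns the multiplicities

$$n_\emptyset=q,\qquad n_S=q\,(|S|-1)!\,(|T|-|S|)!\quad(S\ne\emptyset).$$

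All multiplicities are at least $q$, and $L_j=q\,|T|!$ for $j\in T$.

For $j\in S$, the ratio $n_S/L_j$ is the probability that, in a uniformly random ordering of $T$, the initial segment ending at $j$ equals $S$. Telescoping along this ordering gives

$$\sqrt{\pi_T}-\sqrt{\pi_\emptyset}=\sum_{j\in T}\sum_{S\ni j}\frac{n_S}{L_j}\big(\sqrt{\pi_S}-\sqrt{\pi_{S\setminus\{j\}}}\big).$$

Because $\mathcal A$ is conservative, $\pi_\emptyset\le\sum_{j\in H\setminus T}a_j$. The cells indexed by $S=T$ are isolated opinions with profile $\tau$, so $\pi_{\mathcal A}(\tau)\le\pi_T$. Apply Lemma 4 to each $j\in T$ and let $q\to\infty$:

$$\sqrt{\pi_{\mathcal A}(\tau)}\le\sqrt{\sum_{j\in H\setminus T}a_j}+\sum_{j\in T}\Big(\sqrt{\frac{\rho+\delta}{2N_j}}+\sqrt\delta\Big).$$

When $\delta N_{\max}\le\rho$, each term of the last sum is at most $(1+2\sqrt{\delta N_{\max}/\rho})\sqrt{\rho/(2N_j)}$. Minimizing over $T$ proves (a).

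**Proof of part (b).** Use one class and $B=N$. Set $n_0=q$ and $n_k=\lceil qt/k\rceil$ for $1\le k\le t$. All multiplicities are at least $q$, and

$$L=\sum_kkn_k\le(q+1)t^2\le M .$$

The remaining $M-L$ users claim a fixed distant value. Every $1\le k\le t$ has $kn_k/L\ge q/((q+1)t)$, and $\pi_0=0$. Summing the increments $\sqrt{\pi_k}-\sqrt{\pi_{k-1}}$ and applying Lemma 4 gives the stated bound on $\pi_t$. Some dataset and cell have publication probability at most this average. ∎

## D Proof of Corollary 2

Put $a=m/M$, $b^2=e^{-\xi}\rho/(2N)$ and $K=a/b^2=2e^\xi\Lambda/\rho$. For an opinion with $t$ holders, the expression in (3) is concave in $|T|$. Up to the common factor $\sqrt{\mathcal K}$, we therefore have $R=\min(\sqrt{at},\,tb)$.

If $t\ge k_1$ and $K\ge k_1$, then $R\ge k_1b$. By Theorem 2, the pass probability is then $R^2/(at)=\min(1,t/K)$. Thus $k^*\le\lceil K\rceil$ whenever $K\ge k_1$.

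**Part (a).** Let $\xi\to0$ slowly enough that $k_1=o(\Lambda)$. This gives the upper bound.

For the lower bound, take $t=k^*=O(\Lambda)$. Assumption 2 gives $at\to0$, $M/t^2\to\infty$ and $\delta N\to0$. By Theorem 3(b),

$$(1-o(1))\,at\le(1+o(1))\,\frac{\rho t^2}{2N},$$

so $t\ge(2-o(1))\Lambda/\rho$.

**Part (b).** Run Algorithm 1 with $\rho=\epsilon^2/(16\ell)$, $\omega=1+4\ell/\epsilon$, $\xi=1$ and slack $\delta/2$. By the conversion in Section 3, it is $(\epsilon,\delta)$-DP. Here $K=32e\Lambda\ell/\epsilon^2$ and $k_1=O(\ell^3)=o(K)$, which gives the upper bound.

For the lower bound, group the users into blocks of $g=\lfloor\ell/(2\epsilon)\rfloor$ users with identical records. Leftover users claim a fixed distant value. By group privacy, the mechanism is $(g\epsilon,\,g\sqrt\delta)$-DP with respect to blocks, and hence $(g\epsilon,1,g\sqrt\delta)$-private.

Apply Theorem 3(b) to opinions held by $t=\lceil k^*/g\rceil=O(\Lambda)$ blocks. Assumption 2 gives $agt\to0$, $M/(gt^2)\to\infty$ and $N\sqrt\delta\to0$. Therefore

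$$(1-o(1))\,agt\le(1+o(1))\,\frac{g\epsilon t^2}{2N}.$$

Thus $t\ge(2-o(1))\Lambda/\epsilon$, and $k^*\ge g(t-1)\ge(1-o(1))\Lambda\ell/\epsilon^2$. ∎

## E Proof of Proposition 1

Let $t\le k$ users make the same claim on every object, with all other claims far away. Each of their candidates has exactly $t$ plausible seeds. The number $Z$ of their released candidates is therefore Poisson with mean

$$\lambda_t=\tfrac12\Lambda t\,e^{-\epsilon_0(k-t)} .$$

First take $t=1$ and delete that user. Afterwards $Z=0$ surely, so privacy forces $1-e^{-\lambda_1}\le\delta$. Hence $\lambda_1\le2\delta$, and

$$k\epsilon_0\ge\ln\frac{\Lambda}{4\delta}.\tag{7}$$

Next take $t=k$, delete one holder, and let $P,Q$ be as in Definition 1. Under $\mathcal A(D)=(1-\delta)P+\delta P'$, the variance of $Z$ is $\lambda_k$. It is also at least $\delta(1-\delta)(\mathbb E_PZ-\mathbb E_{P'}Z)^2$. Consequently $|\mathbb E_PZ-\lambda_k|\le\sqrt{2\delta\lambda_k}$, and

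$$\sqrt{\mathbb E_PZ}\ge\sqrt{\lambda_k}-\sqrt{2\delta}.$$

The variational inequality with $F=uZ-(e^u-1)\lambda_{k-1}$ gives

$$u\,\mathbb E_PZ-(e^u-1)\lambda_{k-1}\le\rho+2\delta\qquad(u\ge0).$$

By Lemma 3, $\sqrt{\lambda_k}-\sqrt{\lambda_{k-1}}\le(1+o(1))\sqrt{\rho/2}$. Since $\lambda_{k-1}\le e^{-\epsilon_0}\lambda_k$, this implies

$$\sqrt{\Lambda k/2}\,\big(1-e^{-\epsilon_0/2}\big)\le(1+o(1))\sqrt{\rho/2}.$$

As $\Lambda\to\infty$, this forces $\epsilon_0\to0$, and so $\Lambda k\epsilon_0^2\le(4+o(1))\rho$. Writing $k\epsilon_0^2=(k\epsilon_0)^2/k$ and applying (7) completes the proof. ∎
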